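# A Statistical Analysis of Data Selection for Deep Learning with Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** The test error of deep supervised learning decays as a power of the sample size, with an exponent set by the intrinsic dimension of the inputs. We ask whether choosing which inputs to label can change this exponent. A learner receives $N$ inputs from an arbitrary distribution $\lambda$ on $[0,1]^d$ and requests $n$ labels, which follow an exponential family with a $\beta$-Hölder natural parameter. We determine the minimax risk for every $\lambda$, $N$ and $n$, up to factors polynomial in $d$ and without logarithmic loss. A ReLU network attains it, using a selection rule that needs neither $\lambda$ nor any label. With a large pool the rate is $n^{-2\beta/(2\beta+d_{\rm sel})}$, where $d_{\rm sel}=\sup_{\alpha>0}2\beta(\bar d_\alpha-\alpha)/(2\beta+\alpha)$ and $\bar d_\alpha$ is the $\alpha$-entropic dimension of $\lambda$. This gives a necessary and sufficient condition for selection to beat the exponent of independent sampling. Every non-uniform dyadic cascade satisfies it. We also show that, for any bounded function class, selection can improve an exponent $a<1$ to at most $a/(1-a)$, and that this limit is sharp for $a\le1/2$.

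## 1 Introduction

Deep ReLU networks estimate a $\beta$-Hölder function at roughly the rate $n^{-2\beta/(2\beta+d^\star)}$ when the inputs lie on or near a set of dimension $d^\star$ (Nakada and Imaizumi, 2020; Jiao et al., 2023; Zhang et al., 2023; Nagler and Langer, 2026). Chakraborty and Bartlett (2024a) pointed out that the dimension of the support misses how unevenly mass is spread over it. For exponential family responses, they proved an upper bound in terms of the entropic dimension $\bar d_{2\beta}$ of the input distribution. Their lower bound covers densities bounded away from zero.

Uneven mass also means that an independent sample spends most of its labels in crowded regions, where the function is already well estimated. One may therefore hope to get a better exponent by selecting the data. Sorscher et al. (2022) report such gains in experiments and in a perceptron model, and Kolossov et al. (2024) analyze selection in parametric models. For Hölder classes, the established answer is negative. When error is measured under the Lebesgue measure, no sampling strategy improves the rate, even if it reacts to earlier labels (Castro et al., 2005). Optimal design for regular densities improves only the constant (Müller, 1984). To our knowledge, the rate under selection was not known for general input distributions.

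We determine this rate for every input distribution. The main results are the following.

- Theorem 1 identifies the minimax risk, for every pool size and label budget, with the value of a quantization problem. Independent sampling pays for the number of cells, whereas selection pays for the exponential of their Rényi entropy of order $1/2$. Theorem 3 treats cross-entropy with class probabilities that may reach $0$ or $1$.
- Theorem 4 expresses the exact exponents through the curve $\alpha\mapsto\bar d_\alpha$, and Proposition 5 says exactly when selection improves the exponent. In Example 6, the bound of Chakraborty and Bartlett (2024a) is $n^{-0.40}$, the optimal rate under independent sampling is $n^{-0.56}$, and selection gives $n^{-0.67}$.
- Theorem 8 limits what selection can gain over any bounded function class, even if the selector sees all the labels.

Our selection rule adapts the facility location algorithm of Mettu and Plaxton (2003), with an opening cost that depends on the radius. The idea of estimating the optimal cost by a sum of radii is due to Bădoiu et al. (2005). A related radius describes local rates under independent sampling (Schmidt-Hieber and Zamolodtchikov, 2024). The lower bound uses Assouad's method for sequential designs, as in Arias-Castro et al. (2013).

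Sections 2 and 3 set up the problem. Section 4 gives the finite-sample results and Section 5 the exponents. Section 6 proves the theorems, and Section 7 concludes. The remaining proofs are in the appendices.

## 2 Background

Throughout, $\|\cdot\|$ is the $\ell_\infty$-norm and $B(x,r)$ is a closed ball. We write $a\precsim b$ if $a\le Cb$, where $C$ depends only on the smoothness $\beta$, the Hölder radius $R$ and the exponential family. In particular, $C$ does not depend on $d$, $\lambda$, $N$ or $n$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$. The size of a ReLU network is its number of nonzero weights. We set
$$\ell=\lceil\beta\rceil-1,\qquad K=\binom{d+\ell}{\ell}\precsim d^\ell,\qquad \bar R=2^\ell R .$$

**Definition (Hölder ball).** $\mathcal H^\beta(R)$ consists of the functions $f:[0,1]^d\to\mathbb R$ with
$$\sum_{|\nu|\le\ell}\|\partial^\nu f\|_\infty+\sum_{|\nu|=\ell}\sup_{x\ne y}\frac{|\partial^\nu f(x)-\partial^\nu f(y)|}{\|x-y\|^{\beta-\ell}}\le R .$$

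**Definition (Entropic dimension; Chakraborty and Bartlett, 2024b).** Let $\mathscr N_r(\lambda,\tau)$ be the least number of balls of radius $r$ whose union has $\lambda$-mass at least $1-\tau$. For $\alpha>0$,
$$\bar d_\alpha=\limsup_{r\downarrow0}\frac{\log\mathscr N_r(\lambda,r^\alpha)}{\log(1/r)} .$$
This is nondecreasing in $\alpha$ and at most $d$. We write $\bar d_0=\lim_{\alpha\downarrow0}\bar d_\alpha$.

**Definition (Quantization cost).** A quantizer of $\lambda$ is a random pair $(X,Z)$, where $X\sim\lambda$ and $Z$ takes finitely many values $z_1,\dots,z_k\in[0,1]^d$ with probabilities $p_j>0$. Given $s>0$, let $D=\mathbb E\|X-Z\|^s$ and $\Sigma=\sum_j\sqrt{p_j}$. Define
$$\Phi_s(N,n)=\inf_{(X,Z)}\Big\{D+\frac{\Sigma^2}{n}+\frac kN\Big\},$$
where $N=\infty$ is allowed.

We have $1\le\Sigma^2\le k$ and $1/n\le\Phi_s(N,n)\le3$. We only use $s=2\beta$ and $s=\beta$. The numbers $\log k$ and $\log\Sigma^2$ are the Rényi entropies of $Z$ of orders $0$ and $1/2$. For quantization under such constraints, see Graf and Luschgy (2000) and Kreitmeier and Linder (2011).

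## 3 Learning Framework

Let $P_\theta(dy)=e^{\theta y-\Psi(\theta)}\mu_0(dy)$ be an exponential family on $\mathbb R$.

**A1.** The pool $X_1,\dots,X_N$ is i.i.d. from a distribution $\lambda$ on $[0,1]^d$. Given the pool, the labels $Y_i\sim P_{f_0(X_i)}$ are independent.

**A2.** $f_0\in\mathcal H^\beta(R)$.

**A3.** $\Psi$ is finite on $\mathbb R$, and $\mu_0$ is not concentrated at one point.

Assumption A3 covers Gaussian, Bernoulli and Poisson responses, and does not require global strong convexity. It makes $\Psi''$ continuous and positive, so
$$\mathrm{KL}(P_\theta\|P_{\theta'})\asymp H^2(P_\theta,P_{\theta'})\asymp(\theta-\theta')^2\qquad\text{for }|\theta|,|\theta'|\le\bar R.\tag{1}$$
The excess risk under the Bregman loss of the family is
$$\mathfrak R(\hat f)=\int\mathrm{KL}(P_{f_0(x)}\|P_{\hat f(x)})\,\lambda(dx).$$
When $|\hat f|\le\bar R$, it is equivalent to $\|\hat f-f_0\|_{L_2(\lambda)}^2$.

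A *learner* sees the pool, requests the labels of at most $n\le N$ distinct indices, and outputs $\hat f$. It may know $\lambda$, randomize, and base each request on the labels already received. The minimax risk is
$$\mathfrak M(N,n)=\inf_{\text{learners}}\ \sup_{f_0\in\mathcal H^\beta(R)}\mathbb E\,\mathfrak R(\hat f).$$
The case $N=n$ is ordinary supervised learning. For $N=\infty$, the learner may request fresh labels at arbitrary points of the cube.

## 4 Optimal Rates for Arbitrary Distributions

**Theorem 1.** *Assume A1–A3. For every $d$, every $\lambda$, every $2\le N\le\infty$ and every integer $1\le n\le N$,*
$$d^{-4\beta}\,\Phi_{2\beta}(N,n)\ \precsim\ \mathfrak M(N,n)\ \precsim\ d^{\ell}\,\Phi_{2\beta}(N,n).$$
*For finite $N$, a learner with the following properties attains the upper bound.*

1. *It does not use $\lambda$, and it makes all its requests before seeing any label.*
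2. *It outputs a ReLU network of depth $\precsim\log(edn)$ and size $\precsim(d+K)(\hat k+\log(edn))$, where $\hat k\le n$ and $\mathbb E\hat k\precsim N\Phi_{2\beta}(N,n)$.*
3. *One layer is fitted by unweighted maximum likelihood, which is a convex program. The requests and the other layers are computed from the pool in polynomial time.*

To interpret the formula, note that a cell of mass $p_j$ with $n_j$ labels contributes a variance of order $p_j/n_j$. Independent sampling has $n_j\approx np_j$ and total variance $k/n$. The best allocation has $n_j\propto\sqrt{p_j}$ and total variance $\Sigma^2/n$. The term $k/N$ arises because cell $j$ contains only about $Np_j$ pool points. The theorem says that the best partition can be found from unlabeled data, and that reacting to labels cannot improve the resulting rate.

The two resources contribute additively.

**Corollary 2.** *For $n\le N<\infty$, $\ \Phi_s(N,n)\asymp\Phi_s(\infty,n)+\Phi_s(N,N)$.*

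Thus, to reach a given error, the pool must be about as large as an ordinary labeled sample would have to be, and it need not be larger.

For Bernoulli labels, A2 keeps the class probabilities away from $0$ and $1$. Removing this restriction changes the power in the quantization cost. Let $\mathfrak M^{\rm ce}(N,n)$ be the minimax excess cross-entropy when $\eta_0(x)=\mathbb P(Y=1\mid X=x)$ ranges over all $[0,1]$-valued members of $\mathcal H^\beta(R)$.

**Theorem 3.** *For all $d,\lambda,N,n$ as in Theorem 1,*
$$d^{-2\beta}\,\Phi_{\beta}(N,n)\ \precsim\ \mathfrak M^{\rm ce}(N,n)\ \precsim\ d^{\ell}\log^2(en)\,\Phi_{\beta}(N,n).$$

For uniform inputs and $N=n$, this is the rate $n^{-\beta/(\beta+d)}$ of Bos and Schmidt-Hieber (2022) and Zhang, Shi and Zhou (2024).

## 5 Rates for Low Intrinsic Dimension

We now fix $d$ and $\lambda$. For $s>0$, define
$$d_{\rm iid}=\sup_{\alpha>0}\frac{s\,\bar d_\alpha}{s+\alpha},\qquad d_{\rm sel}=\sup_{\alpha>0}\frac{s\,(\bar d_\alpha-\alpha)}{s+\alpha}.$$

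**Theorem 4.** *Assume A1–A3 and let $s=2\beta$. For every $\lambda$,*
$$\limsup_{n\to\infty}\frac{\log\mathfrak M(\infty,n)}{\log n}=-\frac{s}{s+d_{\rm sel}},\qquad\limsup_{n\to\infty}\frac{\log\mathfrak M(n,n)}{\log n}=-\frac{s}{s+d_{\rm iid}} .$$
*The same holds for $\mathfrak M^{\rm ce}$ with $s=\beta$.*

Combined with Theorem 1 and Corollary 2, this gives the scaling law
$$\mathfrak M(N,n)\le n^{-\frac{2\beta}{2\beta+d_{\rm sel}}+o(1)}+N^{-\frac{2\beta}{2\beta+d_{\rm iid}}+o(1)},$$
and neither exponent can be improved for any $\lambda$. The baseline $d_{\rm iid}$ is the classical upper quantization dimension of order $s$, which Kesseböhmer et al. (2023) describe through Rényi dimensions. The next result compares it with $d_{\rm sel}$.

**Proposition 5.** *We have $\max\{\bar d_0,\ d_{\rm iid}-s\}\le d_{\rm sel}\le d_{\rm iid}\le\bar d_s$. Moreover,*
$$d_{\rm sel}<d_{\rm iid}\iff\bar d_\alpha>\bar d_0\Big(1+\frac\alpha s\Big)\ \text{ for some }\alpha>0 .$$

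For the Lebesgue measure, $\bar d_\alpha$ is constant, and we recover the negative result of Castro et al. (2005). For self-similar cascades, any unevenness reverses the conclusion.

**Example 6 (Cascades).** Let $X=\sum_{i\ge1}2^{-i}\xi_i$, where the $\xi_i$ are i.i.d. on $\{0,1\}^d$ with a law $w$ that is not uniform on its support. Then $d_{\rm sel}<d_{\rm iid}$ for every $s$. With $\mathrm{Ent}_q(w)=(1-q)^{-1}\log_2\sum_iw_i^q$, the two dimensions solve
$$d_{\rm iid}=\mathrm{Ent}_q(w)\ \text{ at }q=\frac{d_{\rm iid}}{s+d_{\rm iid}},\qquad d_{\rm sel}=\mathrm{Ent}_q(w)\ \text{ at }q=\frac{s+d_{\rm sel}}{2s+d_{\rm sel}} .$$
For instance, take $d=10$, $s=2\beta=4$, and independent digits equal to $1$ with probability $0.01$. Then $\bar d_{2\beta}\approx6.10$, $d_{\rm iid}\approx3.11$ and $d_{\rm sel}\approx2.00$.

**Example 7 (Long tails).** Let $\lambda$ mix the uniform laws on the grids of mesh $2^{-j}$, $j\ge1$, with weights proportional to $2^{-bj}$, where $b>0$. Then
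$$d_{\rm iid}=\frac{sd}{s+b},\qquad d_{\rm sel}=\frac{s(d-b)_+}{s+b}.$$
If $b,d\to\infty$ with $d_{\rm iid}$ fixed, then $d_{\rm sel}\to(d_{\rm iid}-s)_+$.

These measures are singular, but the gains survive smoothing. If $\lambda$ and $\lambda'$ can be coupled with $\mathbb E\|X-X'\|^s\le\delta$, then gluing couplings shows that their costs satisfy $\Phi_s'\le2^s(\Phi_s+\delta)$. The two costs therefore agree up to constants until they reach order $\delta$.

Our last result shows that the gain in Example 7 is the largest possible, for any function class.

**Theorem 8.** *Assume A1 and A3, and replace $\mathcal H^\beta(R)$ by any class of measurable functions bounded by $R$. Let $\epsilon>0$.*

*(a) If a learner with $n$ labels and any $N\le\infty$ has worst-case risk at most $\epsilon$, then $\mathfrak M(m,m)\precsim\epsilon+n/m$ for all $m$.*

*(b) Suppose a selector sees all $N<\infty$ labeled pairs, and even $f_0$, and passes $n$ pairs to an estimator that sees no other data. If the worst-case risk is at most $\epsilon$, then $\mathfrak M(m,m)\precsim\epsilon+n\log(eN)/m$ for all $m$.*

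A rate $n^{-a'}$ under selection thus implies the rate $m^{-a'/(1+a')}$ under independent sampling. If the optimal exponent under independent sampling is $a<1$, then $a'\le a/(1-a)$. The same limit applies to pruning a labeled pool of polynomial size. Example 7 approaches it for every $a\le1/2$.

## 6 Proof of the Main Results

Both bounds rest on one radius function. Let $\gamma$ be a distribution on $[0,1]^d$ with support $S$, and let $u,t\in[0,1]$, not both zero. Define
$$r(x)=\min\big\{r>0:\ \gamma(B(x,r))\ge\max(ur^{-s},\,tr^{-2s})\big\},\qquad G=\int r^s\,d\gamma .\tag{2}$$
The minimum exists by right-continuity, and $0<\inf r\le r(x)\le1$. The threshold decreases in $r$, and $B(x,r)\subseteq B(y,r+\|x-y\|)$. Hence $r(\cdot)$ is $1$-Lipschitz.

Choose centers greedily: $c_j$ minimizes $r$ over the compact set
$$\{x\in S:\ \|x-c_i\|\ge3r(x)\text{ for all }i<j\}.$$
Stop when this set is empty. This happens after finitely many steps, because the centers are uniformly separated. Write
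$$r_j=r(c_j),\qquad\rho_j(x)=\|x-c_j\|+r_j,\qquad\rho=\min_j\rho_j .$$
Let $j(x)$ be the smallest index minimizing $\rho_j(x)$, and let $C_j=\{x:j(x)=j\}$.

**Lemma 9.** *We have $\rho\le9r$ on $[0,1]^d$, and $\sum_j\max(u,tr_j^{-s})\le(3/2)^sG$.*

**Lemma 10.** *(a) Every quantizer of $\lambda$ determines balls $A_1,\dots,A_k$ with $\lambda(A_j)\ge p_j/2$ such that, for all $\gamma,u,t$,*
$$\int r^sd\lambda\precsim D+\sum_jp_j\min\Big\{1,\ \frac{u}{\gamma(A_j)}+\sqrt{\frac{t}{\gamma(A_j)}}\Big\}.$$
*The minimum is read as $1$ when $\gamma(A_j)=0$. In particular, if $\gamma=\lambda$, then*
$$G\precsim D+uk+\sqrt t\,\Sigma.\tag{3}$$

*(b) If $\gamma=\lambda$, $u=1/N$ and $t>0$, then $\Phi_s(N,n)\precsim G+G^2/(tn)$.*

### 6.1 Proof of the Upper Bounds

It suffices to treat finite $N$. A learner with $N=\infty$ can simulate any finite pool, and $\Phi_s(\infty,n)=\inf_N\Phi_s(N,n)$.

#### 6.1.1 The Selection Rule

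1. Let $\gamma$ be the empirical law of the first $M=\lfloor N/2\rfloor$ inputs, and let $u=1/M$.
2. For $t=1,\frac12,\frac14,\dots$, compute the centers and the quotas $n_j=\lfloor r_j^{-s}\rfloor$. Let $\hat t$ be the first value such that $\hat t\le n^{-2}$ or the quotas at $\hat t/2$ sum to more than $n$. Keep the $\hat k$ centers obtained at $\hat t$.
3. Among the other $N-M$ inputs, request the labels of the first $n_j$ that fall in $C_j$, or of all of them if there are fewer.

At $t=1$ there is one center, with quota one. The rule therefore respects the budget. Every quota is positive, so $\hat k\le n$. The radii are needed only at pool points, where they are found from sorted pairwise distances.

**Lemma 11.** *The selection rule satisfies $\mathbb E\int\rho^sd\lambda+\mathbb E\hat k/N\precsim\Phi_s(N,n)$.*

#### 6.1.2 Generalization Error

In the next two lemmata, $\hat g$ is any maximum likelihood estimate over a class $\mathcal G$, computed from $m$ i.i.d. pairs whose inputs have an arbitrary law $\pi$.

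**Lemma 12.** *Let $\mathcal G$ be a compact subset of a function space of dimension at most $K$. Suppose that $f_0$ and all members of $\mathcal G$ are bounded by $\bar R$. Then, for $m\ge0$,*
$$\mathbb E\|\hat g-f_0\|_{L_2(\pi)}^2\precsim\inf_{g\in\mathcal G}\|g-f_0\|_{L_2(\pi)}^2+\frac K{m+1}.$$

**Lemma 13** (Barron and Cover, 1991; Li, 1999). *Let $\mathcal G$ be finite and $m\ge1$. Write $\mathsf P_g$ for the joint law of one pair under $g$, and $\mathsf P$ for the true law. Then*
$$\mathbb EH^2(\mathsf P,\mathsf P_{\hat g})\le\min_{g\in\mathcal G}\mathrm{KL}(\mathsf P\|\mathsf P_g)+\frac{2\log|\mathcal G|}m .$$

#### 6.1.3 Approximation Error

Let $\mathrm{gap}(x)$ be the smallest positive number among the differences $\rho_j(x)-\rho(x)$, or $1$ if none is positive.

**Lemma 14.** *(a) There are ReLU networks $\chi_\nu:[0,1]^d\to[0,1]$, $|\nu|\le\ell$, of depth and size $\precsim\log(en)$, with the following property. Let $\mathcal G=\{\sum_\nu a_\nu\chi_\nu:\sum_\nu|a_\nu|\le\bar R\}$. For every $f\in\mathcal H^\beta(R)$ and $c\in[0,1]^d$, some $g\in\mathcal G$ satisfies*
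$$|f(x)-g(x)|\le R\|x-c\|^\beta+\bar R/n\quad\text{for all }x.$$

*(b) Let $g_1,\dots,g_{\hat k}$ take values in an interval $J$ of length at most $L$. For $\Lambda>0$, set $\sigma_j=-\Lambda\rho_j-Lj$ and*
$$F=\max_j(g_j+\sigma_j)-\max_j\sigma_j .$$
*Then $F$ takes values in $J$, and $F(x)=g_{j(x)}(x)$ whenever $\Lambda\,\mathrm{gap}(x)\ge L\hat k$. If all $g_j\in\mathcal G$, then $F$ is a ReLU network with the depth and size stated in Theorem 1.*

#### 6.1.4 The Upper Bound in Theorem 1

Run the selection rule with $s=2\beta$. Use the network $F$ with $L=2\bar R$ and $\Lambda=L\hat k/\min_{i>M}\mathrm{gap}(X_i)$. Minimize
$$\sum_{i\text{ labeled}}\big[\Psi(F(X_i))-Y_iF(X_i)\big]$$
over $g_1,\dots,g_{\hat k}\in\mathcal G$. At every labeled point, $F(X_i)=g_{j(X_i)}(X_i)$. The problem is therefore convex in the coefficients and splits over the cells. Let $\hat g_j$ be the solution for $C_j$, and let $\hat f$ be the resulting network.

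Condition on the first $M$ inputs and on the cell memberships of the others. Let $N_j$ of the latter lie in $C_j$. The $m_j=\min(n_j,N_j)$ labeled inputs in $C_j$ are i.i.d. from $\lambda(\cdot\mid C_j)$. Lemma 12 and Lemma 14(a), with $c=c_j$, bound the conditional expectation of $\int_{C_j}(\hat g_j-f_0)^2d\lambda$ by a constant times
$$\int_{C_j}\|x-c_j\|^s\,d\lambda+\lambda(C_j)\Big(\frac1n+Kr_j^s+\frac K{N_j+1}\Big).\tag{4}$$
For a binomial variable $W\sim\mathrm{Bin}(m,p)$,
$$\mathbb E\frac1{W+1}\le\frac1{(m+1)p}.\tag{5}$$
Summing (4) over $j$ and applying (5) and Lemma 11 gives
$$\mathbb E\int(\hat g_{j(x)}(x)-f_0(x))^2\,\lambda(dx)\precsim K\Big(\mathbb E\int\rho^sd\lambda+\frac{\mathbb E\hat k}N\Big)+\frac1n\precsim K\,\Phi_s(N,n).$$

At a fresh input $X$, we can have $\hat f(X)\ne\hat g_{j(X)}(X)$ only if $\mathrm{gap}(X)<\min_{i>M}\mathrm{gap}(X_i)$. By exchangeability, this has probability at most $2/N\le2\Phi_s(N,n)$. Since $|\hat f|\le\bar R$, the bound follows from (1). ∎

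#### 6.1.5 The Upper Bound in Theorem 3

Run the selection rule with $s=\beta$. Restrict the coefficients in $\mathcal G$ to a $1/n$-net in $\ell_1$, with at most $(1+2\bar Rn)^K$ elements. Clip each resulting function to $J=[\frac1{2n},1-\frac1{2n}]$ and use it as a class probability. Fit each cell by maximum likelihood, and combine the fits by Lemma 14(b), with $L=1$ and $\Lambda$ chosen as above.

For Bernoulli laws with means $a\in[0,1]$ and $b\in J$, Fact C3 gives
$$\mathrm{KL}\precsim\log(en)H^2\le2\log(en)|a-b|.$$
By Lemmata 13 and 14(a), the conditional excess cross-entropy on $C_j$ is thus at most a constant times $\log^2(en)$ times (4). When $m_j=0$, this follows from $H^2\le2$. Sum over the cells as before. The event that the network uses the wrong cell contributes at most $2\log(2n)/N$. ∎

### 6.2 Proof of the Minimax Lower Bounds

We treat Theorem 1 ($s=2\beta$) and Theorem 3 ($s=\beta$) together. Write $\Phi=\Phi_s(N,n)$. In (2), take $\gamma=\lambda$, $u=1/N$ and $t=\varepsilon\Phi/n$, where $\varepsilon\le1/3$ will be fixed at the end. Lemma 10(b) gives
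$$G\succsim\sqrt\varepsilon\,\Phi,\tag{6}$$
with a constant that does not depend on $\varepsilon$.

**Step 1: a partition.** Translate the system of half-open dyadic cubes of side at most $1$ by a uniform random vector in $[0,1]^d$. Call a cube $Q$ of side $h_Q$ *small* if $2h_Q<r(y)$ for some $y\in Q\cap[0,1]^d$. Let $\mathcal Q$ be the set of maximal small cubes. They are disjoint and cover $[0,1]^d$.

Let $Q\in\mathcal Q$ and $x\in Q\cap[0,1]^d$. The parent of $Q$ is not small, and $r$ is $1$-Lipschitz, so
$$h_Q<r(x)\le4h_Q .$$
In particular, $\mathcal Q$ is finite. Since $Q\subseteq B(x,h_Q)$, the definition of $r(x)$ gives
$$\lambda(Q)<\max(uh_Q^{-s},\,th_Q^{-2s}).\tag{7}$$

Let $Q^\circ$ be the set of points of $Q$ at distance at least $h_Q/(8d)$ from its boundary. For a fixed $x$, only two side lengths are possible. For each of them, $x$ falls outside the core of its cube with probability at most $1/4$. Averaging over the translation, we can fix one for which
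$$\sum_{Q\in\mathcal Q}\lambda(Q^\circ)h_Q^s\ge4^{-s}G/2.\tag{8}$$

**Step 2: the hypotheses.** Take a smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$, equal to $1$ on $[\frac1{8d},1-\frac1{8d}]$, with $|\psi^{(i)}|\precsim d^i$ for $i\le\ell+1$. Let $\varphi_Q$ be its $d$-fold tensor product, rescaled to $Q$. Then $|\partial^\nu\varphi_Q|\precsim(d/h_Q)^{|\nu|}$ for $|\nu|\le\ell+1$. For $|\nu|=\ell$, this implies
$$h_Q^\beta|\partial^\nu\varphi_Q(x)-\partial^\nu\varphi_Q(y)|\precsim d^\ell h_Q^{\beta-\ell}\min\Big\{1,\frac{d^2\|x-y\|}{h_Q}\Big\}\le d^{2\beta-\ell}\|x-y\|^{\beta-\ell}.$$
The supports are disjoint, and there are at most $d^i$ multi-indices of order $i$. So $\sum_Qv_Qh_Q^\beta\varphi_Q$ has Hölder norm $\precsim d^{2\beta}$ whenever all $|v_Q|\le3$.

For $\omega\in\{\pm1\}^{\mathcal Q}$ and a small constant $c>0$, use
$$f_\omega=cd^{-2\beta}\sum_Q\omega_Qh_Q^\beta\varphi_Q\qquad\text{or}\qquad\eta_\omega=cd^{-2\beta}\sum_Q(2+\omega_Q)h_Q^\beta\varphi_Q$$
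in Theorems 1 and 3 respectively. Flipping $\omega_Q$ changes the label law only on $Q$. The two label laws satisfy
$$\mathrm{KL}\le\kappa h_Q^s\ \text{ on }Q,\qquad H^2\succsim\kappa h_Q^s\ \text{ on }Q^\circ,\tag{9}$$
for some $\kappa\le1/2$. In Theorem 1, this follows from (1), with $\kappa\asymp d^{-4\beta}$. In Theorem 3, the two means are $y$ and $3y\le1/2$, and both divergences are of order $y$. This gives $\kappa\asymp d^{-2\beta}$.

**Step 3: the cubes that a learner can resolve.** Fix a learner. Let $T_Q$ be its expected number of requests in $Q$ when $\omega$ is uniformly distributed. Then $\sum_QT_Q\le n$, and $T_Q\le N\lambda(Q)$ for finite $N$. Call $Q$ *resolved* if $T_Q>h_Q^{-s}$.

A resolved cube has $\lambda(Q)\ge uh_Q^{-s}$. By (7), it therefore satisfies $\lambda(Q)h_Q^s<th_Q^{-s}<tT_Q$. Consequently,
$$\sum_{Q\text{ resolved}}\lambda(Q)h_Q^s\le tn=\varepsilon\Phi.\tag{10}$$

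**Step 4: the remaining cubes.** Let $\mathbb P_\omega$ be the joint law of the pool, the learner's randomness and the labels it receives. Let $\omega'$ be $\omega$ with coordinate $Q$ flipped. By the chain rule and (9), $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})$ averages over $\omega$ to at most $\kappa h_Q^sT_Q$. If $Q$ is not resolved, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/2$.

For any prediction, the squared Hellinger errors on $Q^\circ$ under $\omega$ and $\omega'$ add up to $\succsim\kappa h_Q^s\lambda(Q^\circ)$, by (9) and the triangle inequality. Integrate against $\min(\mathbb P_\omega,\mathbb P_{\omega'})$, average over $\omega$, and sum over the unresolved cubes. Since $\mathrm{KL}\ge H^2$, (8) and (10) show that the average risk is
$$\succsim\kappa\sum_{Q\text{ not resolved}}\lambda(Q^\circ)h_Q^s\ge\kappa\big(4^{-s}G/2-\varepsilon\Phi\big).$$
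By (6), this is $\succsim\kappa\Phi$ once $\varepsilon$ is a small enough constant. ∎

### 6.3 Proof of Theorem 4

By Theorems 1 and 3, we may replace the risks by $\Phi_s$. Write $d^{(0)}=d_{\rm iid}$ and $d^{(1)}=d_{\rm sel}$. Both are nonnegative. Constants in this proof may depend on $d$ and $\lambda$.

**Upper bounds.** Let $\epsilon$ be small. For dyadic $r\in[\epsilon^{1/s},1]$, put $\tau_r=\epsilon r^{-s}$. If $r<1$, choose $k_r=\mathscr N_r(\lambda,\tau_r)$ balls of radius $r$, centered in the cube, that miss mass at most $\tau_r$. If $r=1$, use one ball covering the cube. Let $Z$ be the center of a chosen ball of smallest radius containing $X$.

Radius $r$ is used with probability at most $2^s\tau_r$. Indeed, either $X$ was missed at radius $r/2$, or $r$ is the smallest radius and $2^s\tau_r\ge1$. Hence
$$D\le\epsilon^{1-o(1)},\qquad k\le\sum_rk_r,\qquad\Sigma\le\sum_r\sqrt{2^s\tau_rk_r},$$
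where the sums have $O(\log(1/\epsilon))$ terms.

Fix $\delta>0$ and $i\in\{0,1\}$. If $r\ge\epsilon^\delta$, then $\tau_r^ik_r\le\epsilon^{-\delta d}$. Otherwise, write $\epsilon=r^{s+\alpha}$ with $0\le\alpha<1/\delta$. Let $\alpha'$ be the least multiple of $\delta$ exceeding $\alpha$. Only finitely many $\alpha'$ occur, so $k_r\le C_\delta r^{-\bar d_{\alpha'}-\delta}$. Thus
$$\tau_r^ik_r\le C_\delta\, r^{-(\bar d_{\alpha'}-i\alpha')-2\delta}\le C_\delta\, r^{-d^{(i)}(s+\alpha')/s-2\delta}\le C_\delta\,\epsilon^{-d^{(i)}/s-C\delta}.$$
Since $\delta$ is arbitrary, $k\le\epsilon^{-d_{\rm iid}/s-o(1)}$ and $\Sigma^2\le\epsilon^{-d_{\rm sel}/s-o(1)}$. Taking $\epsilon=n^{-s/(s+d^{(i)})}$ gives both upper bounds.

**Lower bounds.** Since $\Phi_s\ge1/n$, it suffices to show that a bound $\Phi_s<n^{-s/(s+b)}$ for all large $n$, with $b>0$, forces $d^{(i)}\le b$.

Consider $\Phi_s(\infty,n)$ first. Fix $\alpha>0$. For small $r$, take $n=\lceil(r^{s+\alpha}/2)^{-(s+b)/s}\rceil$. There is then a quantizer with
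$$D\le r^{s+\alpha}/2,\qquad\Sigma^2\le Cr^{-b(s+\alpha)/s}.$$
Markov's inequality gives $\mathbb P(\|X-Z\|>r)\le r^\alpha/2$. Discard the values $z_j$ with $\sqrt{p_j}<r^\alpha/(2\Sigma)$. Their total probability is at most $r^\alpha/2$, and at most $2\Sigma^2r^{-\alpha}$ values remain. Therefore
$$\mathscr N_r(\lambda,r^\alpha)\le2\Sigma^2r^{-\alpha},\qquad\text{so}\qquad\bar d_\alpha-\alpha\le b(s+\alpha)/s .$$
This proves $d_{\rm sel}\le b$.

For $\Phi_s(n,n)$, the same choice of $n$ gives $\mathscr N_r(\lambda,r^\alpha)\le k\le Cr^{-b(s+\alpha)/s}$, and hence $d_{\rm iid}\le b$. ∎

### 6.4 Proof of Theorem 8

We pass through metric entropy, as in Yang and Barron (1999). Let $f_1,\dots,f_J$ be members of the class whose joint laws $\mathsf P_{f_j}$ are more than $4\sqrt\epsilon$ apart in Hellinger distance. If $f_0=f_j$, Markov's inequality shows that the member nearest to $\hat f$ is $f_j$ with probability at least $3/4$.

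In case (a), the chain rule and (1) show that the learner's observations under $f_j$ have KL divergence $\precsim n$ from those under the zero function. Fano's inequality gives $\log J\precsim n$.

In case (b), let $\mathbb Q_j$ be the law of $n$ i.i.d. pairs under $f_j$, together with the estimator's randomness. Define $\mathbb Q_0$ likewise for the zero function. Let $E_j$ be the event that the estimator decodes $j$. The selector has at most $N^n$ choices, so a union bound gives $3/4\le N^n\mathbb Q_j(E_j)$. By A3, the second moment of $d\mathbb Q_j/d\mathbb Q_0$ is at most $e^{2Cn}$. Since the $E_j$ are disjoint, Cauchy–Schwarz gives
$$\tfrac34J\le N^ne^{Cn}\sum_j\sqrt{\mathbb Q_0(E_j)}\le N^ne^{Cn}\sqrt J .$$
Thus $\log J\precsim n\log(eN)$.

In either case, a maximal separated set is finite and is a $4\sqrt\epsilon$-cover. Apply Lemma 13 to this set and use (1). ∎

## 7 Conclusion

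For Hölder regression with exponential family responses, one quantization problem determines the value of data selection under every input distribution. Selection improves the exponent exactly when the entropic dimensions grow fast enough with $\alpha$. The full improvement can be obtained from unlabeled data, and it lowers the effective dimension by at most $2\beta$.

Our procedure uses $\beta$ and $R$, and it constructs all but one layer of the network from the pool. We have not shown that gradient training of every layer attains the same rates. The powers of $d$ in our two bounds also differ. Finally, the lower bounds concern the worst case over $f_0$, so reacting to labels may still help for individual targets.

## Appendix A. Proofs of the Lemmata

**Proof of Lemma 9.** The radii $r_j$ are nondecreasing in $j$. Each $y\in S$ is removed from the candidate set by some first center $c_i$, and $y$ was a candidate when $c_i$ was chosen. Hence
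$$\|y-c_i\|<3r(y),\qquad r_i\le r(y).\tag{11}$$
For any $x$, the ball $B(x,r(x))$ has positive mass, so it contains some $y\in S$. Then $r(y)\le2r(x)$, and $\rho(x)\le r(x)+4r(y)\le9r(x)$.

The balls $B_j=B(c_j,r_j)$ are disjoint, since $\|c_i-c_j\|\ge3r_j>r_i+r_j$ for $i<j$. We claim that $r\ge2r_j/3$ on $B_j\cap S$. If this failed at $y$, then (11) would give a center with $r_i<r_j$, hence $i<j$, and with $\|c_i-c_j\|<3r(y)+r_j<3r_j$. This is impossible. By (2),
$$\sum_j\max(u,tr_j^{-s})\le\sum_j\gamma(B_j)r_j^s\le(3/2)^sG.\qquad∎$$

**Proof of Lemma 10.** (a) Let $\delta_j^s=2\,\mathbb E[\|X-z_j\|^s\mid Z=z_j]$ and $A_j=B(z_j,\delta_j)$. Markov's inequality gives $\lambda(A_j)\ge p_j/2$. If $\gamma(A_j)>0$, then (2) gives
$$r(z_j)^s\le\max\Big\{\delta_j^s,\ \frac u{\gamma(A_j)},\ \sqrt{\frac t{\gamma(A_j)}}\Big\}.$$
In all cases $r(z_j)\le1$. Now take expectations in $r(X)^s\le2^s(\|X-Z\|^s+r(Z)^s)$ and use $\sum_jp_j\delta_j^s=2D$.

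(b) Take $Z=c_{j(X)}$. By Lemma 9, each of $D$, $k/N$, $\sum_jp_jr_j^s$ and $t\sum_jr_j^{-s}$ is $\precsim G$. Cauchy–Schwarz gives $t\Sigma^2\le(\sum_jp_jr_j^s)(t\sum_jr_j^{-s})\precsim G^2$. ∎

**Proof of Lemma 11.** Fix a quantizer of $\lambda$, with parameters $D,\Sigma,k$. We first find random variables $U,V\ge0$, not depending on $t$, such that
$$\int r^sd\gamma+\int r^sd\lambda\le U+V\sqrt t\ \text{ for all }t,\qquad\mathbb EU\precsim D+\frac kN,\qquad\mathbb EV^2\precsim\Sigma^2.\tag{12}$$

For the first integral, extend the first $M$ inputs to i.i.d. copies $(X_i,Z_i)$ of the quantizer. Their empirical law is a quantizer of $\gamma$, with distortion $\hat D$ and weights $\hat p_j$. Applying (3) to $\gamma$ gives
$$\int r^sd\gamma\precsim\hat D+\frac kM+\sqrt t\sum_j\sqrt{\hat p_j}.$$
Here $\mathbb E\hat D=D$, and the last sum has $L_2$-norm at most $\Sigma$ by Minkowski's inequality.

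For the second integral, let $M_j=M\gamma(A_j)$. Lemma 10(a) gives
$$\int r^sd\lambda\precsim D+\sum_j\frac{p_j}{M_j+1}+\sqrt t\sum_jp_j\sqrt{\frac M{M_j+1}} .$$
By (5), $\mathbb E(M_j+1)^{-1}\le2/(Mp_j)$. So the first sum has mean at most $2k/M$, and the second has $L_2$-norm at most $\sqrt2\,\Sigma$. This proves (12).

If $\hat t>n^{-2}$, the quotas at $\hat t/2$ sum to more than $n$. Lemma 9 and (12) then give $n\hat t\precsim U+V\sqrt{\hat t}$. In both stopping cases, therefore,
$$n\hat t\precsim U+(V^2+1)/n .$$
Since $V\sqrt{\hat t}\le V^2/n+n\hat t$, a second application of Lemma 9 yields
$$\int\rho^sd\lambda+\frac{\hat k}M\precsim U+V\sqrt{\hat t}\precsim U+\frac{V^2+1}n .$$
Take expectations, use $\Sigma\ge1$, and optimize over the quantizer. ∎

**Proof of Lemma 12.** The case $m=0$ follows from boundedness. For $m\ge1$, fix $g\in\mathcal G$ and put $\hat h=\hat g-g$ and $\xi_i=Y_i-\Psi'(f_0(X_i))$. Write $\|\cdot\|_m$ and $\|\cdot\|_\pi$ for the empirical and population $L_2$-norms. Since $\hat g$ maximizes the likelihood and $\Psi''\asymp1$ on $[-\bar R,\bar R]$,
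$$c\|\hat h\|_m^2\le\langle\xi,\hat h\rangle_m+C\|g-f_0\|_m\|\hat h\|_m .$$
Given the inputs, the $\xi_i$ are independent and centered, with bounded variances. Projecting $\xi$ on the span of the evaluation vectors of $\mathcal G$, which has dimension at most $K$, gives
$$\mathbb E\|\hat h\|_m^2\precsim K/m+\|g-f_0\|_\pi^2 .$$

We pass to the population norm with the offset argument of Liang et al. (2015). Let $e_i$ be independent random signs, and take suprema over $h\in\mathcal G-g$. Symmetrization and Fact C2 give
$$\begin{aligned}\mathbb E\sup_h\big(\|h\|_\pi^2-2\|h\|_m^2\big)&\le2\,\mathbb E\sup_h\Big(\frac2m\sum_ie_ih(X_i)^2-\frac12\|h\|_\pi^2\Big)\\&\le2\,\mathbb E\sup_h\Big(\frac{8\bar R}m\sum_ie_ih(X_i)-\frac12\|h\|_\pi^2\Big)\le\frac{64\bar R^2K}m .\end{aligned}$$
The last step maximizes over the whole linear span, in an $L_2(\pi)$-orthonormal basis. The triangle inequality completes the proof. ∎

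**Proof of Lemma 13.** Let $A_g$ be the Hellinger affinity of $\mathsf P$ and $\mathsf P_g$, so that $H^2(\mathsf P,\mathsf P_g)\le-2\log A_g$. Let $\mathcal L_g$ be the sample likelihood ratio of $\mathsf P_g$ to $\mathsf P$. For each $g^*\in\mathcal G$, we have $\mathcal L_{\hat g}\ge\mathcal L_{g^*}$, and hence
$$-2m\log A_{\hat g}\le2\log\sum_{g}\frac{\sqrt{\mathcal L_g}}{A_g^m}-\log\mathcal L_{g^*}.$$
Each summand has mean one. Take expectations and apply Jensen's inequality. ∎

**Proof of Lemma 14.** (a) Compose at most $\ell$ networks from Fact C1, clipping to $[0,1]$ after each, to obtain $|\chi_\nu(x)-x^\nu|\le1/n$. The Taylor polynomial of $f$ at $c$ of degree $\ell$ has error at most $R\|x-c\|^\beta$. Its coefficients in the monomial basis have absolute sum at most $\sum_{|\nu|\le\ell}2^{|\nu|}|\partial^\nu f(c)|\le\bar R$. Replace each $x^\nu$ by $\chi_\nu$.

(b) We always have $\min_jg_j\le F\le\max_jg_j$. Suppose $\Lambda\,\mathrm{gap}(x)\ge L\hat k$, and let $i\ne j=j(x)$. If $\rho_i(x)=\rho_j(x)$, then $i>j$, so $\sigma_j(x)-\sigma_i(x)\ge L$. Otherwise, $\sigma_j(x)-\sigma_i(x)\ge L\hat k-L(\hat k-1)=L$. Both maxima are therefore attained at $j$.

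A maximum of $m$ numbers is computed exactly by a ReLU network of depth $O(\log(em))$ and size $O(m)$. Compute the $\chi_\nu$ once while carrying $x$ forward. Then compute the $\hat k$ distances while carrying the $\chi_\nu$ forward. Finally, form the $g_j$ and the two maxima. Adding the depths and sizes gives the stated bounds. ∎

## Appendix B. Proofs of the Remaining Statements

**Proof of Corollary 2.** Both terms on the right are at most $\Phi=\Phi_s(N,n)$. For the converse, take $\gamma=\lambda$, $u=1/N$ and $t=\Phi/(3n)$. The radius for $(u,t)$ is the maximum of the radii for $(u,0)$ and $(0,t)$. Apply (6) to the first radius, and apply (3) to each of the other two with its own quantizer. This gives
$$\Phi\precsim G\precsim\Phi_s(N,N)+\Phi_s(\infty,n)+\sqrt{\Phi\cdot\Phi_s(\infty,n)} .$$
The last term is absorbed by the AM–GM inequality. ∎

**Proof of Proposition 5.** At each $\alpha$, the expressions defining $d_{\rm iid}$ and $d_{\rm sel}$ differ by $s\alpha/(s+\alpha)\in(0,s)$. Both tend to $\bar d_0$ as $\alpha\downarrow0$. This gives all the inequalities except $d_{\rm iid}\le\bar d_s$.

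For $\alpha\le s$, we have $\bar d_\alpha\le\bar d_s$. For $\alpha>s$, we have $\mathscr N_r(\lambda,r^\alpha)\le\mathscr N_{r^{\alpha/s}}(\lambda,r^\alpha)$, so $\bar d_\alpha\le(\alpha/s)\bar d_s$. In both cases $s\bar d_\alpha/(s+\alpha)\le\bar d_s$.

The stated criterion is equivalent to $d_{\rm iid}>\bar d_0$. If it fails, then $d_{\rm sel}=d_{\rm iid}=\bar d_0$. Conversely, if $d_{\rm sel}=d_{\rm iid}$, any maximizing sequence for $d_{\rm sel}$ has $s\alpha/(s+\alpha)\to0$. Then $\alpha\to0$, and both dimensions equal $\bar d_0$. ∎

**Example 6.** Measure the Shannon entropy $\mathrm{Ent}$ and the divergence $\mathrm{KL}$ in bits. A ball of radius $2^{-m}$ meets at most $4^d$ closed dyadic cubes of side $2^{-m}$. So, up to a constant factor, $\mathscr N_{2^{-m}}(\lambda,\tau)$ is the least number of words $(\xi_1,\dots,\xi_m)$ with total probability at least $1-\tau$.

Take $\tau=2^{-m\alpha}$ and fix $\delta>0$. By Fact C4, for large $m$, all types with $\mathrm{KL}(v\|w)>\alpha+\delta$ can be dropped. At least half of each type with $\mathrm{KL}(v\|w)<\alpha-\delta$ must be kept. Hence
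$$\bar d_\alpha=\max\{\mathrm{Ent}(v):\mathrm{KL}(v\|w)\le\alpha\},$$
since the right side is concave, and so continuous, for $\alpha>0$. In the notation of Section 6.3,
$$d^{(i)}=\max_v\frac{s\,(\mathrm{Ent}(v)-i\,\mathrm{KL}(v\|w))}{s+\mathrm{KL}(v\|w)},\quad\text{that is,}\quad d^{(i)}=\max_v\Big\{\mathrm{Ent}(v)-\Big(i+\frac{d^{(i)}}s\Big)\mathrm{KL}(v\|w)\Big\}.$$
By the Gibbs variational principle, the last maximum is $\mathrm{Ent}_q(w)$ with $q/(1-q)=i+d^{(i)}/s$. For non-uniform $w$ and $q<1$, we have $\mathrm{Ent}_q(w)>\mathrm{Ent}(w)=\bar d_0$. Proposition 5 now gives $d_{\rm sel}<d_{\rm iid}$.

**Example 7.** The first $j$ grids have $O(2^{jd})$ points and miss mass $O(2^{-bj})$. Thus $\bar d_\alpha\le d\min(1,\alpha/b)$. Conversely, take the finest grid with weight at least $2r^\alpha$ and mesh above $2r$. At least half of its points must be covered, each by a different ball. So $\bar d_\alpha=d\min(1,\alpha/b)$, and substitution gives both formulas.

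## Appendix C. Supporting Results from the Literature

**Fact C1** (Yarotsky, 2017). For $\delta\in(0,1)$, a ReLU network of depth and size $O(\log(e/\delta))$ approximates $(x,y)\mapsto xy$ within $\delta$ on $[0,1]^2$.

**Fact C2** (Meir and Zhang, 2003). Let $e_i$ be independent random signs, let $\phi$ be $L$-Lipschitz on an interval $J$, and let $\mathcal T\subseteq J^m$. For any function $b$ on $\mathcal T$,
$$\mathbb E\sup_{v\in\mathcal T}\Big[b(v)+\sum_ie_i\phi(v_i)\Big]\le\mathbb E\sup_{v\in\mathcal T}\Big[b(v)+L\sum_ie_iv_i\Big].$$

**Fact C3** (Birgé and Massart, 1998). If $dP/dQ\le V$, then $\mathrm{KL}(P\|Q)\le(2+\log V)H^2(P,Q)$.

**Fact C4** (Csiszár and Körner, 2011). Words of length $m$ over a finite alphabet have polynomially many types. Uniformly over types $v\ll w$, there are $2^{m\,\mathrm{Ent}(v)+O(\log m)}$ words of type $v$. Under $w^{\otimes m}$ they are equally likely, with total probability $2^{-m\,\mathrm{KL}(v\|w)+O(\log m)}$.
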